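\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\title{A Short Proof of the Sharp Entropy Rate Bound for Multidimensional Moran Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Harper's bound $\frac{2n-1}{n}\log n$ on the entropy rate of stationary Moran and incentive processes with $n$ types. The proof uses only the inequality $\log t\le t-1$ and the nonnegativity of squares, and it determines the case of equality for a single transition. A one-step second moment estimate shows that the neutral landscape with a fixed positive uniform mutation probability attains the bound in the large population limit. One clause of the original statement, that the transition entropy is maximized by matching the birth and death distributions when either is held fixed, is shown to hold only when the fixed distribution is uniform.
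\end{abstract}

\maketitle

\section{Introduction}

A finite population changes through births and deaths, and selection, mutation, and drift together determine how predictable those changes are. In the Moran process \cite{moran, ewens} each step consists of one birth and one death. The entropy rate \cite{cover} records the uncertainty of a step, averaged over the long run.

For populations of $n$ types, the main result of Harper \cite{harper2014} is that the entropy rate never exceeds $\frac{2n-1}{n}\log n$, whatever the selection and mutation mechanisms, and that large neutral populations with uniform mutation approach this value (Theorem 2, Corollary 2, and Theorem 4 there). The bound comes from an inequality for two independent random variables, the type born and the type that dies, in which all outcomes where the two agree are merged into one. The argument in \cite{harper2014} appeals to a Lagrange multiplier calculation in $2n$ variables, which is not written out. The limit is argued from the explicit neutral stationary distribution \cite{khare} and Stirling's approximation.

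The two-type bound appeared earlier in \cite{harper2013}. It is also a case of the theorem of Mateev \cite{mateev} and Shepp and Olkin \cite{shepp} that fair coins maximize the entropy of a sum of independent Bernoulli variables. For larger $n$, Jiang, Polyanskii, and Vorobyev \cite{jiang} study a related problem, the largest joint entropy of two independent variables with a given probability of agreement. When the two variables have the same law this probability is at least $1/n$, a fact commonly used to bound the entropy of their difference (see e.g.\ \cite{dellafiore}). The difficulty here is that the birth and death laws may differ, so that agreement can be rare.

In this paper we handle that difficulty with one observation: the probability of agreement can fall below $1/n$ only to the extent that opposite transitions have unequal probabilities, and such asymmetry costs more entropy than is gained. The cost is measured by the classical inequality between relative entropy and Hellinger distance (see e.g.\ \cite{gibbs}), whose one-line proof we include. The whole argument takes three displayed formulas, with no critical points, boundary cases, or separate treatment of small $n$. For the neutral limit we use a standard moment method of population genetics \cite{ewens}, which needs no formula for the stationary distribution. None of the cited results is assumed in the proofs.

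One correction to the statement is necessary. Besides the bound and its maximizer, Theorem 2 of \cite{harper2014} asserts that if either of the two laws is fixed, the entropy is largest when the other equals it. This clause is false, and we show in Section \ref{section_fixed} that it fails whenever the fixed law is not uniform. The rest of that theorem, its corollary, and the neutral limit are proved in full.

\section{Preliminaries}

\subsection{The Incentive Process with Mutation}

We use the model of \cite{harper2014}. There are $n\ge2$ types and $N$ individuals. A state is a vector $a=(a_1,\ldots,a_n)$ of nonnegative integers with sum $N$, and $\bar a=a/N$. Write $e_1,\ldots,e_n$ for the standard basis, $|\cdot|$ for the Euclidean norm, and $u=(1/n,\ldots,1/n)$.

At state $a$ the type of the parent is drawn from a probability vector $\bar\varphi(\bar a)$, the normalized incentive. A parent of type $j$ has offspring of type $i$ with probability $M_{ij}$, which may depend on the state, so the newborn's type has law $p(\bar a)=M\bar\varphi(\bar a)$. Independently, a uniformly chosen individual dies. The transition probabilities are therefore
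\begin{equation}\label{transitions}
T_a^{a+e_i-e_j}=p_i(\bar a)\,\bar a_j\quad(i\ne j),\qquad T_a^a=\sum_i p_i(\bar a)\,\bar a_i .
\end{equation}
For a fitness landscape $f$, the Moran process takes $\bar\varphi_i$ proportional to $\bar a_if_i(\bar a)$, and the Fermi process takes it proportional to $\bar a_i\exp(\beta f_i(\bar a))$. On the neutral landscape both reduce to $\bar\varphi(\bar a)=\bar a$. \emph{Uniform mutation} with probability $\mu$ means that $M_{ii}=1-\mu$ and $M_{ij}=\mu/(n-1)$ for $i\ne j$.

\subsection{Entropy Rate}

Logarithms are natural and $0\log0=0$. A probability vector $z$ has entropy $H(z)=-\sum_k z_k\log z_k$. If $s$ is a stationary distribution of the process $P$ and $T_a=(T_a^b)_b$, the entropy rate is
\[ H(P)=\sum_a s_aH(T_a). \]
Our results hold for every stationary distribution, so we do not need irreducibility.

\section{Entropy Rates for the Incentive Process}

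\subsection{Sharp Upper Bound}

We first bound the entropy of one transition, with an arbitrary birth law $x$ and death law $y$.

\begin{theorem}\label{bound}
Let $x$ and $y$ be probability vectors of length $n\ge 2$. Let $z$ be the probability vector with the $n(n-1)+1$ entries $z_{ij}=x_iy_j$ for $i\ne j$ and $z_0=\sum_ix_iy_i$. Then
\[ H(z)\le\frac{2n-1}{n}\log n, \]
with equality if and only if $x=y=u$.
\end{theorem}

\begin{proof}
Let $w$ be the value of $z$ at $x=y=u$, so that $w_{ij}=1/n^2$, $w_0=1/n$, and $H(w)=\frac{2n-1}{n}\log n$. With $k$ running over all entries, put
\[ h=\sum_k\big(\sqrt{z_k}-\sqrt{w_k}\big)^2=2-2\sum_k\sqrt{z_kw_k}. \]
Since $\log t\le2(\sqrt t-1)$,
\begin{equation}\label{cost}
H(z)-(2-z_0)\log n=\sum_{k:\,z_k>0}z_k\log\frac{w_k}{z_k}\le2\sum_k\big(\sqrt{z_kw_k}-z_k\big)=-h .
\end{equation}
Next, $x_iy_i+x_jy_j\ge2\sqrt{x_iy_ix_jy_j}=2\sqrt{z_{ij}z_{ji}}$. Writing $1-nz_0$ as $(1-z_0)-(n-1)z_0$, and using this inequality followed by $(b-c)^2\le2b^2+2c^2$, we get
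\begin{equation}\label{gain}
\begin{aligned}
1-nz_0&=\sum_{i<j}\big(z_{ij}+z_{ji}-x_iy_i-x_jy_j\big)\\
&\le\sum_{i<j}\big(\sqrt{z_{ij}}-\sqrt{z_{ji}}\big)^2
\le2\sum_{i\ne j}\Big(\sqrt{z_{ij}}-\frac1n\Big)^2\le2h .
\end{aligned}
\end{equation}
Finally $(\log n)/n\le1/e<1/2$, so \eqref{cost} and \eqref{gain} give
\begin{equation}\label{conclusion}
H(z)-\frac{2n-1}{n}\log n\le\frac{\log n}{n}(1-nz_0)-h\le-\Big(1-\frac2e\Big)h\le0 .
\end{equation}

Equality forces $h=0$, that is, $z=w$. Then $x_i-y_i=\sum_{j\ne i}(z_{ij}-z_{ji})=0$ for each $i$, and so $|x-u|^2=z_0-1/n=0$.
\end{proof}

\begin{corollary}
For any population size, incentive, and mutation matrix on $n$ types, and any stationary distribution, $H(P)\le\frac{2n-1}{n}\log n$.
\end{corollary}

\begin{proof}
By \eqref{transitions}, $T_a$ is the vector $z$ for $x=p(\bar a)$ and $y=\bar a$. Average the bound over $s$.
\end{proof}

\subsection{Neutral Selection}

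To see that the constant cannot be lowered, we remove selection. Mutation then pulls the population toward $u$, while each step moves it a distance of at most $\sqrt2/N$.

\begin{theorem}\label{limit}
Fix $n\ge2$. Let $E(N,n)$ be the entropy rate of the Moran or Fermi process on the neutral landscape, with population size $N$ and uniform mutation probability $\mu\in(0,1]$. If $\mu$ is fixed, or more generally if $\mu$ depends on $N$ and $N\mu\to\infty$, then
\[ \lim_{N\to\infty}E(N,n)=\frac{2n-1}{n}\log n . \]
\end{theorem}

\begin{proof}
Draw $a$ from a stationary distribution, let $y=\bar a$ and $x=p(\bar a)$, and let $y'$ be the population distribution one step later. With $\theta=n\mu/(n-1)\in(0,2]$, the birth law is $x=y-\theta(y-u)$. Given $y$, the increment $y'-y$ has mean $(x-y)/N=-\theta(y-u)/N$ and squared length at most $2/N^2$. By stationarity,
\[ 0=\mathbb E|y'-u|^2-\mathbb E|y-u|^2\le-\frac{2\theta}{N}\,\mathbb E|y-u|^2+\frac{2}{N^2}, \]
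so $\mathbb E|y-u|^2\le1/(N\theta)\to0$. Since $|x-u|=|1-\theta|\,|y-u|\le|y-u|$, the pair $(x,y)$ tends to $(u,u)$ in probability. The entropy $H(z)$ is a bounded continuous function of $(x,y)$, and hence $E(N,n)=\mathbb E\,H(z)\to H(w)=\frac{2n-1}{n}\log n$.
\end{proof}

\section{Examples and Applications}

\subsection{Application: Mutation Rates that Decrease with Population Size}

The scalings $\mu=\frac{n-1}{n}N^{-k}$ are examined in \cite[Section 4.1]{harper2014} through the parameter of the stationary distribution. For $0\le k<1$ we have $N\mu\to\infty$, so Theorem \ref{limit} confirms the observation made there that the neutral entropy rate tends to the maximum in this range.

\subsection{Example: Holding One Distribution Fixed}\label{section_fixed}

We return to the clause of \cite[Theorem 2]{harper2014} that Theorem \ref{bound} leaves out. Fix $y=(1,0,\ldots,0)$. The nonzero entries of $z$ are then those of $x$, so $H(z)=H(x)$. This is $0$ at $x=y$ and $\log n$ at $x=u$, which refutes the clause. The next proposition, which is not needed for the results above, shows that Theorem \ref{bound} already contains its only valid case. By symmetry it is enough to fix $y$.

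\begin{proposition}
For fixed $y$, the choice $x=y$ maximizes $H(z)$ if and only if $y=u$.
\end{proposition}

\begin{proof}
The case $y=u$ follows from Theorem \ref{bound}. Otherwise choose $i,j$ with $y_i<y_j$ and set $x=y+\varepsilon(e_i-e_j)$ for small $\varepsilon>0$. With $\eta(t)=-t\log t$,
\[ H(z)=\sum_{l=1}^n\big[(1-y_l)\eta(x_l)+(1-x_l)\eta(y_l)\big]+\eta(z_0). \]
If $y_i=0$, this exceeds its value at $x=y$ by $\varepsilon\log(1/\varepsilon)+O(\varepsilon)>0$. If $y_i>0$, its derivative at $\varepsilon=0$ is $g(y_i)-g(y_j)$, where $g(t)=(2t-1)\log t-t\log|y|^2$. The function $g'(t)=\log(t^2/|y|^2)+2-1/t$ is concave, so its mean over $[y_i,y_j]$ is at most its value at the midpoint $m$. That value is negative because $m<|y|$ and $m\le1/2$. Thus $g(y_i)>g(y_j)$, and again $x=y$ is not a maximizer.
\end{proof}

\section{Discussion}

The proof explains why no form of selection can raise the entropy rate above the neutral limit. The outcome in which the population stays put is the most likely entry of $w$, so one might hope to gain entropy by making it rarer. Because birth and death are independent, this can be done only by unbalancing opposite transitions. By \eqref{gain} the gain is at most $2h(\log n)/n$, while by \eqref{cost} the cost is at least $h$. The margin between the two also gives stability: by \eqref{conclusion}, a transition distribution whose entropy is within $\delta$ of the maximum has squared Hellinger distance $h\le\delta/(1-2/e)$ from $w$, for any number of types.

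\end{document}
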